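# Self-Averaging of Local Errors in Learning-based Domain Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural operator trained on one small cell can be reused as the subdomain solver of a Schwarz iteration on a large structure. Existing estimates allow its error $\varepsilon$ to be multiplied by $L^2$ on a domain that is $L$ subdomains across, so they lose their force exactly where the method is meant to be used. We study this amplification for scalar elliptic equations with bounded measurable coefficients in dimension $d\ge2$. The local solver is an arbitrary nonlinear map that is $\varepsilon$-accurate together with two derivatives. If it commutes with the addition of constants and maps zero to zero, then a fixed accuracy gives convergence on domains of every size, with error $O(\varepsilon L)$. If it also commutes with the reflection $x\mapsto-x$, then on a random microstructure of size $N$ the error is $O(\varepsilon\log^3N)$ with high probability, simultaneously for all admissible domains and boundary data. Both symmetries can be imposed on a trained network by two forward passes. Examples show that the factors $L^2$ and $L$ are attained and that a power of the logarithm is necessary. Symmetrization therefore raises the size that can be guaranteed from $\varepsilon^{-1/2}$ to $\exp(c\varepsilon^{-1/3})$.

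## 1. Introduction

Engineering structures are often far larger than the grains and fibres they contain, and training a surrogate on a whole structure is rarely affordable. An attractive alternative is to train on a single cell and let a Schwarz iteration assemble the global solution. Wu, Kovachki and Liu [1] developed this approach for elliptic equations with discontinuous microstructure. Related methods appear in [2–5].

The value of the approach depends on whether accuracy on one cell survives assembly. In [1], a test error of 0.28% on one cell became only 0.645% on a $10\times10$ array of cells with random Voronoi grains. The authors concluded that the decomposition adds little error. The available theory does not explain this. The theorem of [1] shows that suitable local operators exist for a fixed pair of subdomains. Huang et al. [3] and Gao and Chen [5] bound the global error by a multiple of $\varepsilon/(1-\varrho)$, where $\varepsilon$ is the local error and $\varrho$ is the contraction factor of the exact iteration. On a square that is $L$ subdomains across, $1-\varrho$ is at best of order $L^{-2}$.

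One can avoid the question by using the network only as a preconditioner [6], or by learning local finite element spaces [7]. Here we keep the iteration of [1], which needs only network evaluations, and ask what holds for *every* accurate network. We find that the answer is decided by symmetry.

1. Without symmetry the error is $O(\varepsilon L^2)$.
2. If the local solver respects constants, the iteration converges on domains of every size, and the error is $O(\varepsilon L)$.
3. If it also respects one reflection, and the microstructure is random with a reflection-symmetric law, then the local errors cancel. The amplification is polylogarithmic in the size of the sample.

The third statement is our main result. It fails if either symmetry, or the randomness, is dropped.

The proof combines ideas from several fields. The probabilistic reading of the Schwarz method is due to Lions [8]. We apply the splitting technique of Nummelin [9] to the resulting Markov chain, and show that a suitable splitting produces a *symmetric* random walk on the lattice of subdomains. The network error then acts as a small random drift. We remove the drift using an invariant measure and a stream matrix, as in periodic homogenization [10]. These are estimated by sensitivity analysis, in the spirit of [11, 12], together with the large-scale regularity of [13, 14]. Small isotropic drifts are known to be harmless for perturbations of simple random walk and Brownian motion when $d\ge3$ [15, 16]. We do not use those results: they do not cover the plane, a heterogeneous background, or perturbations that are nonlinear and violate the maximum principle.

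Section 2 states the results. Section 3 shows how to symmetrize a trained network, Section 4 gives the lower bounds, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Problem Formulation and Theory

### 2.1 Dirichlet Problem on Tiled Domains

Let $d\ge2$ and $\frac12<\ell<1$. Put $\mathcal D=(-\ell,\ell)^d$ and $\Omega_j=j+\mathcal D$ for $j\in\mathbb Z^d$. A *tiled domain* is a finite union $\Omega=\bigcup_{j\in J}\Omega_j$, and we write $L=\operatorname{diam}\Omega$. Fix a small $\kappa>0$. We call $\Omega$ *thick* if
$$|B_r(x)\setminus\Omega|\ge\kappa r^d\qquad\text{for all }x\in\partial\Omega,\ r>0 .$$
Rectangles, L-shapes and I-shapes of fixed proportions are thick, with $\kappa$ independent of their size.

Let $a$ be a measurable symmetric matrix field with $I\le a\le\Lambda I$. We consider
$$Au:=-\nabla\cdot(a\nabla u)=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$
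Since (1) is linear, we normalize the Lipschitz function $g:\mathbb R^d\to\mathbb R$ by $\|g\|\le\frac14$ and $\|\nabla g\|\le1/L$. Norms without a subscript are supremum norms or the induced operator norms.

### 2.2 Learned Schwarz Method

Let $\psi\ge0$ be an even Borel function whose translates $\psi_j=\psi(\cdot-j)$ sum to one. We assume that $\psi$ has a positive lower bound on $(-\frac12,\frac12)^d$, and that $\psi_j$ vanishes outside $K_j=j+[-\ell',\ell']^d$ for some $\ell'\in[\frac12,\ell)$. This includes smooth weights and those of the restricted additive Schwarz method. On $\Omega$ we use any Borel partition of unity $\{\phi_j\}_{j\in J}$ with $\phi_j\ge\psi_j$ and $\phi_j=0$ outside $\Omega_j$. Thus the weights of absent subdomains may be redistributed arbitrarily.

For a bounded Borel function $f$ on $\partial\mathcal D$, let $\mathcal G(a,f)$ be its $a$-harmonic extension to $\mathcal D$, defined by harmonic measure. A *local solver* is a map $\hat{\mathcal G}$ that sends $(a|_{\mathcal D},f)$ to a bounded Borel function on $\mathcal D$. We assume that it preserves measurable dependence on parameters. Its error is $E=\hat{\mathcal G}-\mathcal G$. A subscript $j$ denotes the translate to $\Omega_j$, applied to the values on $\partial\Omega_j$.

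The learned Schwarz method of [1] is
$$\hat u^{(n+1)}=\sum_{j\in J}\phi_j\,\hat{\mathcal G}_j(\hat u^{(n)})\ \text{ in }\Omega,\qquad \hat u^{(n+1)}=g\ \text{ on }\partial\Omega. \tag{2}$$
The initial guess is any Borel function that equals $g$ on $\partial\Omega$ and satisfies $\|\hat u^{(0)}\|\le\frac14$.

**Definition 1.** A local solver is *$\varepsilon$-accurate* if, for every coefficient patch $a$ that can occur, the map $f\mapsto E(a,f)$ and its first two Fréchet derivatives are bounded by $\varepsilon$ on the ball $\|f\|\le1$.

Write $\check f(x)=f(-x)$. We consider two symmetries of the exact solver:

- **(S)** $\hat{\mathcal G}(a,0)=0$, and $\hat{\mathcal G}(a,f+t)=\hat{\mathcal G}(a,f)+t$ for all $t\in\mathbb R$.
- **(R)** $\hat{\mathcal G}(\check a,\check f)(x)=\hat{\mathcal G}(a,f)(-x)$.

We do not assume linearity, a maximum principle, or conservation of flux.

### 2.3 Random Microstructures

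**Assumption 1.** There are independent, identically distributed variables $(\omega_j)_{j\in\mathbb Z^d}$ such that, on the unit cube centred at the origin, $a(j+\cdot)$ is a fixed measurable function of $(\omega_{j+k})_{|k|\le r_a}$. There is also a measure-preserving map $\iota$ such that replacing $(\omega_j)$ by $(\iota\omega_{-j})$ replaces $a$ by $\check a$.

One example is a Voronoi polycrystal with a fixed number of uniform seeds in each unit cell and independent, identically distributed conductivities. Others are random checkerboards and composites with Poisson-distributed circular fibres. The law may be anisotropic, and individual samples need have no symmetry.

### 2.4 Error Amplification

Throughout, the positive constants $c,C,\varepsilon_0$ depend only on $d,\Lambda,\ell,\psi,\kappa$ and $r_a$.

**Theorem 1 (arbitrary microstructure).** *Let $\hat{\mathcal G}$ be $\varepsilon$-accurate with $\varepsilon\le\varepsilon_0$, and let $\Omega$ be a tiled domain.*

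*(a) If $\varepsilon L^2\le\varepsilon_0$, then $\|\hat u^{(n)}-u\|\le C(\varepsilon L^2+e^{-cn/L^2})$.*

*(b) If (S) holds, then, with no restriction on $L$, the iterates satisfy $\|\hat u^{(n)}\|\le\frac12$ and converge geometrically to a limit that is independent of $\hat u^{(0)}$. If $\Omega$ is thick, then*
$$\|\hat u^{(n)}-u\|\le C\big(\varepsilon L+e^{-cn/L^2}\big).$$

Part (a) is an estimate of the type found in [3, 5], included for comparison. Our main result is the following.

**Theorem 2 (self-averaging).** *Suppose that Assumption 1 holds. Let $\hat{\mathcal G}$ be $\varepsilon$-accurate with $\varepsilon\le\varepsilon_0$ and satisfy (S) and (R). For every $N\ge2$, with probability at least $1-N^{-10}$,*
$$\|\hat u^{(n)}-u\|\le C\big(\varepsilon\log^3N+e^{-cn/L^2}\big)\tag{3}$$
*simultaneously for all thick tiled domains $\Omega\subset[-N,N]^d$, all normalized boundary data and initial guesses, and all $n\ge0$.*

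A tolerance $\tau$ on a structure of size $N$ thus requires local accuracy of order $\tau/\log^3N$ instead of $\tau/N^2$. The bound on the number of iterations is the same as for exact local solves.

## 3. Symmetrized Local Neural Operators

Let $\mathcal F$ be a trained network, such as the operator of [1], and let $\bar f$ be the mean of $f$ over $\partial\mathcal D$. Define
$$\mathcal F_1(a,f)=\mathcal F(a,f-\bar f)-\mathcal F(a,0)+\bar f,$$
$$\hat{\mathcal G}(a,f)(x)=\tfrac12\big[\mathcal F_1(a,f)(x)+\mathcal F_1(\check a,\check f)(-x)\big].\tag{4}$$
Then $\hat{\mathcal G}$ satisfies (S) and (R). The construction leaves $\mathcal G$ unchanged. Hence, by the chain rule, $\hat{\mathcal G}$ is $4\varepsilon$-accurate whenever $\mathcal F$ satisfies the bounds of Definition 1 on the ball of radius 2.

The terms with zero input are computed once per subdomain. Each iteration therefore costs two forward passes per subdomain, and no retraining is needed. Input normalization [3] and group averaging [17] are familiar devices; what is new is their effect on the dependence on domain size.

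Accuracy matters only on inputs that occur. In an implementation on a grid, these lie in a finite-dimensional space, which we may take to contain the constants and to be invariant under reflection. Let $\Pi$ be an interpolation projection onto this space that commutes with reflection. The solver $\mathcal G+E(a,\Pi\,\cdot)$ produces the same iterates. It is $\|\Pi\|^2\varepsilon$-accurate if the bounds of Definition 1 hold on the ball of radius $\|\Pi\|$ in that space.

## 4. Examples

Fix a smooth radial $\eta\ge0$ with integral one and support in $(\ell-1,1-\ell)^d$. Let $\gamma(a)\in H^1_0(\mathcal D)$ solve $A\gamma=\eta$. For $\Lambda>1$ put
$$\zeta_1(a,f)=\mathcal G(a,f)(\tfrac{e_1}2)-\mathcal G(a,f)(-\tfrac{e_1}2),\qquad b(a)=\frac2{\Lambda-1}\int_{[-\frac12,\frac12]^d}a_{11}(x)\operatorname{sign}x_2\,dx .$$
Both quantities change sign under reflection. If $c_0$ is a small constant, the three solvers
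$$\hat{\mathcal G}=\mathcal G+c_0\varepsilon\,\zeta\,\gamma,\qquad \zeta\in\{1,\ \zeta_1,\ b\zeta_1\},\tag{5}$$
are $\varepsilon$-accurate.

Given signs $\omega_j=\pm1$, define $a_\omega$ on the unit cell centred at $j$ to be $\Lambda I$ where $\omega_j(x_2-j_2)>0$, and $I$ elsewhere. With independent fair signs, this field satisfies Assumption 1.

By a *cube* we mean a tiled domain with $J=k+\{-r,\dots,r\}^d$ and $r\ge C$. We give it the data $g=(x_1-k_1)/(4L)$, truncated away from $\Omega$. Let $\hat u$ denote the limit of (2).

**Theorem 3 (lower bounds).** *Let $\varepsilon\le\varepsilon_0$.*

*(i) For $\zeta=1$, (R) holds. With $a=I$, we have $\|\hat u-u\|\ge c\varepsilon L^2$ on every cube.*

*(ii) For $\zeta=\zeta_1$, (S) holds. With $a=I$, we have $\|\hat u-u\|\ge c\min(1,\varepsilon L)$ on every cube.*

*(iii) For $\zeta=b\zeta_1$, both (S) and (R) hold. With $a=a_\omega$ and $\omega\equiv1$, the bound in (ii) holds on every cube.*

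*(iv) For the solver in (iii), independent fair signs and $N\ge C$, with probability at least $1-e^{-\sqrt N}$ there is a cube in $[-N,N]^d$ on which*
$$\|\hat u-u\|\ge c\min\big(1,\varepsilon(\log N)^{1/d}\big).$$

The three theorems give the following worst-case behaviour.

| Symmetries | Microstructure | Amplification of $\varepsilon$ |
|---|---|---|
| none, or (R) only | even $a=I$ | $\asymp L^2$ |
| (S) only | even $a=I$ | $\asymp L$ |
| (S) and (R) | arbitrary | $\asymp L$ |
| (S) and (R) | random | between $(\log N)^{1/d}$ and $\log^3N$ |

## 5. Concluding remarks

The observation in [1] that domain decomposition adds little error is false for general accurate networks. After the symmetrization (4), it is true on random microstructures up to a power of the logarithm.

Several limitations remain. We have not determined the optimal power. The lower bound in Theorem 3(iv) uses a small exceptional region of the sample, so it does not exclude a size-independent bound for one prescribed large domain. Definition 1 asks for more than a small mean test error, since it includes derivatives and is uniform over coefficient patches. The Voronoi model of [1] allows conductivities near zero and unconstrained seeds, and we cover its uniformly elliptic, finite-range version. Finally, the use of Harnack's inequality confines the proof to scalar equations.

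## References

1. R. Wu, N. Kovachki, B. Liu, A learning-based domain decomposition method, arXiv:2507.17328.
2. H. Wang, R. Planas, A. Chandramowlishwaran, R. Bostanabad, Mosaic flows, arXiv:2104.10873.
3. J. Huang, K. Zhang, Y. Wu, Z. Cheng, Operator learning with domain decomposition for geometry generalization in PDE solving, arXiv:2504.00510.
4. P. Secchi, D. S. Balint, M. Maurizi, Neural-Schwarz tiling for geometry-universal PDE solving at scale, arXiv:2605.12343.
5. L. Gao, S. Chen, A general-purpose solver of Fourier neural swarm operator, arXiv:2608.15588.
6. Y. Gong, A. Klawonn, M. Lanser, J. Weber-Hamacher, Neural subdomain solvers for Schwarz methods, arXiv:2612.35305.
7. Y. Wang, C. X. Kong, G. Lin, Multiscale LegONet, arXiv:2611.13515.
8. P.-L. Lions, On the Schwarz alternating method II, in *Domain Decomposition Methods*, SIAM, 1989.
9. E. Nummelin, A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete 43 (1978).
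10. M. Avellaneda, F.-H. Lin, Compactness methods in the theory of homogenization II, Comm. Pure Appl. Math. 42 (1989).
11. A. Gloria, F. Otto, An optimal variance estimate in stochastic homogenization of discrete elliptic equations, Ann. Probab. 39 (2011).
12. X. Guo, H. V. Tran, Optimal convergence rates in stochastic homogenization in a balanced random environment, arXiv:2301.01267.
13. S. Armstrong, C. Smart, Quantitative stochastic homogenization of convex integral functionals, Ann. Sci. Éc. Norm. Supér. 49 (2016).
14. S. Armstrong, T. Kuusi, J.-C. Mourrat, *Quantitative Stochastic Homogenization and Large-Scale Regularity*, Springer, 2019.
15. J. Bricmont, A. Kupiainen, Random walks in asymmetric random environments, Comm. Math. Phys. 142 (1991).
16. A.-S. Sznitman, O. Zeitouni, An invariance principle for isotropic diffusions in random environment, Invent. Math. 164 (2006).
17. O. Puny et al., Frame averaging for invariant and equivariant network design, ICLR 2022.
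18. D. Gilbarg, N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, 2001.
19. O. Ladyzhenskaya, N. Ural'tseva, *Linear and Quasilinear Elliptic Equations*, Academic Press, 1968.
20. L. Caffarelli, E. Fabes, S. Mortola, S. Salsa, Boundary behavior of nonnegative solutions of elliptic operators in divergence form, Indiana Univ. Math. J. 30 (1981).
21. M. Giaquinta, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton, 1983.
22. S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford, 2013.

## Appendix A. Stability of the Schwarz Method

We use the maximum principle, Harnack's inequality and the De Giorgi–Nash estimates [18, Chapter 8], [19]. We also use the following consequence of [20, Lemma 2.1] and Harnack's inequality.

**(H)** Let $x$ lie in a cube, at distance at least $t/C_1$ from its boundary. A surface ball of radius $t$ within distance $C_1t$ of $x$ has harmonic measure at least $c(C_1)$ as seen from $x$.

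### A.1 Splitting of the Exact Iteration

Let $\eta_j=\eta(\cdot-j)$, with $\eta$ as in Section 4. It vanishes on $\Omega_k$ for $k\ne j$. Let $\gamma_j\in H_0^1(\Omega_j)$ solve $A\gamma_j=\eta_j$. Then $0\le\gamma_j\le C$, and $\gamma_j\ge c$ on $K_j$.

Define a probability measure on $\partial\Omega_j$ by $\nu_jf=\int\eta_j\,\mathcal G_jf$. There is a constant $\theta>0$ such that, for $f\ge0$ and $|k-j|_\infty=1$,
$$c\,\nu_jf\le\mathcal G_jf\le C\nu_jf\ \text{ on }K_j,\qquad \mathcal G_jf\ge\theta\gamma_j\nu_jf\ \text{ on }\Omega_j,\qquad \nu_j\psi_k\ge c.\tag{A.1}$$
The first bound is Harnack's inequality. The second follows from the first and the maximum principle in $\Omega_j\setminus K_j$. The third follows from (H).

Set
$$Pf=\sum_{j\in J}\phi_j\mathcal G_jf,\qquad \nu f=(\nu_jf)_j,\qquad\Gamma z=\theta\sum_{j\in J}z_j\phi_j\gamma_j,\qquad R=P-\Gamma\nu .$$
By (A.1), $R$ preserves positivity. Powers and inverses of $P$ and $R$ are taken with zero values on $\partial\Omega$.

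For $w\in H^1(\Omega)\cap C(\bar\Omega)$,
$$Aw=\theta\sum_jz_j\eta_j\quad\Longrightarrow\quad w=\mathcal G_jw+\theta z_j\gamma_j\ \text{ on }\Omega_j\quad\Longrightarrow\quad(I-P)w=\Gamma z.\tag{A.2}$$
Since $2\ell\notin\mathbb Z$, tiled domains satisfy an exterior cone condition. The solutions of the Dirichlet problems below are therefore continuous on $\bar\Omega$.

Define the boundary layer $\mathcal W=\bar\Omega\cap\bigcup_{k\notin J}K_k$. On $\Omega\setminus\mathcal W$ we have $\phi_j=\psi_j$ and $\Gamma1\ge c$. Let $\rho$ be the bounded solution of
$$\rho=\tfrac12P\rho\ \text{ in }\Omega,\qquad\rho=1\ \text{ on }\partial\Omega.$$
Then $0\le\rho\le\frac12$ in $\Omega$.

**Lemma 1.** *We have $\rho\ge c$ on $\mathcal W$ and $\inf_\Omega\rho>0$. Moreover,*
$$\|R^n\|\le Ce^{-cn},\qquad\sum_nP^n1_\Omega\le CL^2,\qquad\|P^n\|\le2e^{-cn/L^2}.$$

*Proof.* **Step 1.** Fix $k\notin J$. For $x\in K_k\cap\bar\Omega$ let $I(x)=\{i:|x_i-k_i|\le1-\ell\}$. If $I(x)$ contains every index, then $x\notin\Omega$ and $\rho(x)=1$.

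Suppose instead that $x\in\Omega_j$ with $j\in J$. Then $|j-k|_\infty=1$, and $j_i=k_i$ for $i\in I(x)$. For each $i$ with $j_i\ne k_i$, one face of $\Omega_j$ normal to $e_i$ points towards $k$. Choose the one nearest to $x$, at distance $t$. The faces not pointing towards $k$ are at distance at least $\ell-\ell'$, so $\operatorname{dist}(x,\partial\Omega_j)\ge ct$.

The points $y\in K_k$ of the chosen face with $I(y)\supset I(x)$ form a box with sides at least $c$, which contains the projection of $x$. By (H), this box has harmonic measure at least $c$. On it, $I(y)$ also contains the normal direction. Hence
$$\rho(x)\ge c\inf\{\rho(y):y\in K_k\cap\bar\Omega,\ |I(y)|>|I(x)|\}.$$
At most $d$ such steps give $\rho\ge c$ on $\mathcal W$.

**Step 2.** We now have $\rho+\Gamma1\ge c$ throughout $\Omega$. Therefore
$$R(2-\rho)\le2-2\rho-\Gamma1\le(1-c)(2-\rho),$$
which gives the bound on $R^n$.

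Let $w\in H^1_0(\Omega)$ solve $Aw=\theta\sum\eta_j$, so that $0\le w\le CL^2$. By (A.2),
$$(I-P)(w+1-\rho)=\Gamma1+\rho\ge c.$$
This bounds $\sum_nP^n1_\Omega$. The terms of the sum decrease, so $\|P^n\|\le CL^2/n$, and exponential decay follows. Finally, $\rho\ge2^{-n}(1-\|P^n\|)$ for every $n$. ∎

*Proof of Theorem 1(a).* The exact iterates $u^{(n)}$ with the same initial guess are bounded by $\frac14$, and $\|u^{(n)}-u\|\le e^{-cn/L^2}$. As long as the earlier learned iterates lie in the unit ball,
$$|\hat u^{(n)}-u^{(n)}|\le\varepsilon\sum_kP^k1_\Omega\le C\varepsilon L^2.$$
By induction, they never leave it. ∎

### A.2 A Comparison Principle

Assume (S) from here to the end of Appendix D. Then $E(a,f)$ depends on $f$ only modulo constants. Replace it by $E(a,f/\max(1,\operatorname{osc}f))$. We check below that this does not change the iterates (2).

Let $E'$ be the derivative of $E$ at $f=0$. Radial retraction is 2-Lipschitz, so Definition 1 gives, for all $f$ and $\tilde f$,
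$$\|E(f)-E(\tilde f)\|\le\varepsilon\operatorname{osc}(f-\tilde f),\qquad\|E'f\|\le\varepsilon\operatorname{osc}f,\qquad\|E(f)-E'f\|\le\varepsilon(\operatorname{osc}f)^2.\tag{A.3}$$

The learned iteration need not preserve the pointwise order. It does preserve the following stronger form of positivity. Call a function $f$ on $\bar\Omega$ *$M$-positive* if
$$M\rho\le f\le50M\qquad\text{and}\qquad\sup_{\partial\Omega_j}f\le C_*\nu_jf\quad\text{for all }j\in J .$$

**Lemma 2.** *There is a constant $C_*\ge7$ such that the following holds for $\varepsilon\le\varepsilon_0$. Let $f$ be $M$-positive. Suppose that $f'\ge M$ on $\partial\Omega$ and*
$$f'=\sum_j\phi_j(\mathcal G_jf+e_j)\ \text{ in }\Omega,\qquad\|e_j\|\le\varepsilon\operatorname{osc}_{\partial\Omega_j}f .$$
*Then $f'\ge\frac32M\rho$ in $\Omega$. If also $f'\le50M$, then $\sup_{\partial\Omega_j}f'\le\frac12C_*\nu_jf'$ for all $j\in J$.*

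*Proof.* Suppose that $\varepsilon C_*$ is small. By (A.1), $|e_j|\le\frac14\mathcal G_jf$ on $K_j$. Hence $f'\ge\frac34Pf\ge\frac32M\rho$ outside $\mathcal W$. In $\mathcal W\cap\Omega$, Lemma 1 gives $f'\ge2M\rho-50\varepsilon M\ge\frac32M\rho$.

If every $k$ with $|k-j|_\infty=1$ belongs to $J$, then $f'=\sum_k\psi_k(\mathcal G_kf+e_k)$ on $\partial\Omega_j$, with the sum over these $k$. By (A.1),
$$\sup_{\partial\Omega_j}f'\le C\max_k\nu_kf\le C\nu_jf'.$$
If one such $k$ is absent, then $\nu_jf'\ge M\nu_j(\rho\psi_k)\ge cM\ge c\sup f'$.

These constants do not depend on $C_*$. We fix $C_*$ first and then $\varepsilon_0$. ∎

For $s\in\mathbb R$, an *$s$-trajectory* is a sequence satisfying (2), for arbitrary bounded boundary data, with the constant $s/L^2$ added in $\Omega$ at each step.

**Lemma 3.** *The difference $v^{(n)}$ of two $s$-trajectories satisfies $\|v^{(n)}\|\le2\|v^{(0)}\|$. If their boundary data agree, then $\|v^{(n)}\|\le2(1-\vartheta)^n\|v^{(0)}\|$, where $\vartheta=\frac12\inf_\Omega\rho$.*

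*Proof.* Let $D=\|v^{(0)}\|$. By Lemma 2 and induction, both functions $2D\pm v^{(n)}$ are $D$-positive. Indeed, the lower bound for each gives the upper bound $4D$ for the other.

If the boundary data agree, then $M\pm v^{(0)}$ are $M$-positive for $M=2D$. Lemma 2 applies to $f'=M\pm v^{(1)}$. The functions $f'-\vartheta M$ are at least $f'/2$, and at least $M\rho$ in $\Omega$. Thus $(1-\vartheta)M\pm v^{(1)}$ are $(1-\vartheta)M$-positive, and we may iterate. ∎

Comparison with the zero trajectory gives $\|\hat u^{(n)}\|\le\frac12$, so the modification of $E$ does not affect (2). Lemma 3 also shows that all $s$-trajectories with data $g$ converge geometrically to a unique fixed point $\hat u_s$. This proves the first assertion of Theorem 1(b).

The fixed point depends continuously on $(g,s)$, because a fixed power of the iteration is a uniform contraction.

## Appendix B. Reduction to a Random Walk

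In this appendix $a$ is $N$-periodic, with $N$ a large integer. We work on the torus, with index set $\mathbb T=(\mathbb Z/N\mathbb Z)^d$ and $\phi_j=\psi_j$. Here $\|R\|\le1-c$. We also write $E'$ for $\sum_j\psi_jE'_j$.

For lattice functions, $\nabla$ is the forward difference, $\nabla^*$ is its adjoint, and $\langle\cdot,\cdot\rangle$ is the unnormalized $\ell^2$ product. We write
$$(\mathsf Sz)_j=\sum_ke^{-c|j-k|}|z_k|,$$
where $c$ may decrease from line to line.

Define the matrices
$$p_0=\nu(I-R)^{-1}\Gamma,\qquad p=\nu(I-R-E')^{-1}\Gamma,\qquad q=p-p_0,\qquad\mathcal L=I-p_0 .$$
Since $P1=1$ and $E'1=0$, both $p_0$ and $p$ have row sums one.

In the Neumann series for entry $(j,k)$, the $n$th term vanishes unless $|j-k|\le C(n+1)$. It depends on $a$ only within that distance of $j$. Consequently,
$$0\le p_0(j,k)\le Ce^{-c|j-k|},\qquad|q(j,k)|\le C\varepsilon e^{-c|j-k|}.\tag{B.1}$$
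If $a$ is changed within a bounded distance of $x$, the changes in $p_0$ and $q$ satisfy
$$|\Delta p_0(j,k)|\le Ce^{-c|j-x|-c|k-x|},\qquad|\Delta q(j,k)|\le C\varepsilon e^{-c|j-x|-c|k-x|}.\tag{B.2}$$

**Lemma 4.** *For $y\in\mathbb R^{\mathbb T}$, the function $w=(I-R)^{-1}\Gamma y$ satisfies*
$$Aw=\theta\sum_j(\mathcal Ly)_j\eta_j,\qquad y=\nu w+\mathcal Ly.$$
*The matrix $p_0$ is symmetric, and $\langle y,\mathcal Ly\rangle\ge c\|\nabla y\|_2^2$.*

*Proof.* The periodic equation $Aw=\theta\sum z_j\eta_j$ is solvable exactly when $\sum z_j=0$, and its solution is unique up to a constant. The solutions, as $z$ varies, therefore form a space of dimension $N^d$.

For such a solution put $y=\nu w+z$. By (A.2), $(I-R)w=\Gamma y$. The map $w\mapsto y$ is thus injective, hence bijective, and $z=y-p_0y$. This proves the first assertion.

By (A.2) again, $\int\eta_jw=y_j-(1-\theta\int\eta_j\gamma_j)z_j$. For a second triple $(\tilde w,\tilde y,\tilde z)$ we obtain
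$$\langle y,\mathcal L\tilde y\rangle=\theta^{-1}\int\nabla w\cdot a\nabla\tilde w+\sum_j\Big(1-\theta\int\eta_j\gamma_j\Big)z_j\tilde z_j,$$
which is symmetric.

Finally, $p_0(j,k)\ge\theta\nu_j(\psi_k\gamma_k)\ge c$ for neighbours, and $\langle y,\mathcal Ly\rangle=\frac12\sum p_0(j,k)(y_j-y_k)^2$. ∎

Let $\pi_{jk}$ be the unit flow from $j$ to $k$, averaged over all shortest lattice paths. Then $\langle\pi_{jk},\nabla y\rangle=y_k-y_j$ and $\pi_{kj}=-\pi_{jk}$.

Suppose that $m\in\mathbb R^{\mathbb T}$ has average one and $p^Tm=m$. Define its current and stream matrix by
$$\mathcal J=\sum_{j,k}m_jp(j,k)\pi_{jk},\qquad\sigma_{li}=(\nabla^*\!\cdot\nabla)^{-1}(\nabla_l\mathcal J_i-\nabla_i\mathcal J_l),$$
where $\sigma$ has average zero. Invariance of $m$ means that $\nabla^*\cdot\mathcal J=0$. Hence
$$\mathcal J_i=\bar{\mathcal J}_i+\sum_l\nabla_l^*\sigma_{li},$$
where $\bar{\mathcal J}$ is the average of $\mathcal J$. Summation by parts gives, for a function $v$ and a vector field $\xi$,
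$$\langle v\mathcal J,\xi\rangle=\langle v,\bar{\mathcal J}\cdot\xi\rangle+\sum_{l,i}\big\langle\sigma_{li}\nabla_lv,\,\xi_i(\cdot+e_l)\big\rangle+\frac12\sum_{l,i}\big\langle\sigma_{li}v,\,\nabla_l\xi_i-\nabla_i\xi_l\big\rangle.\tag{B.3}$$

The quantity that controls the global error is
$$Z=\max\big(\|m-1\|,\ \|\sigma\|,\ N|\bar{\mathcal J}|_\infty\big).$$

**Lemma 5.** *Let $\mathcal B=\operatorname{diag}(m)(I-p)-\mathcal L$. If $Z\le\delta$ and $\varepsilon\le\delta\le1$, then for every $y$,*
$$\mathcal By=\nabla^*\cdot F-\bar{\mathcal J}\cdot\nabla y,\qquad|F|\le C\delta\,\mathsf S\nabla y.\tag{B.4}$$
*In particular, $|\langle y,\mathcal By\rangle|\le C\delta\|\nabla y\|_2^2$. For small $\delta$, we have $\langle my,(I-p)y\rangle\ge c\|\nabla y\|_2^2$, and $m$ is unique.*

*Proof.* The matrix $\mathcal B=\operatorname{diag}(m-1)\mathcal L-\operatorname{diag}(m)q$ has zero row sums, and its entries are bounded by $C\delta e^{-c|j-k|}$. Symmetry of $p_0$ gives $\sum\mathcal B(j,k)\pi_{jk}=-\mathcal J$. Thus
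$$\langle v,\mathcal By\rangle=-\langle v\mathcal J,\nabla y\rangle+\sum_{j,k}\mathcal B(j,k)\big\langle(v_j-v)\pi_{jk},\nabla y\big\rangle .$$
In the sum, write $v_j-v$ as a sum of increments along a shortest path. In the first term use (B.3), whose last term vanishes for $\xi=\nabla y$. This proves (B.4).

The quadratic bound follows because $\langle y,\nabla_iy\rangle=-\frac12\|\nabla_iy\|_2^2$. Lemma 4 then gives coercivity, so the kernels of $I-p$ and its transpose are one-dimensional. ∎

From now on we put $Z=\infty$ if $m$ does not exist or is not unique.

## Appendix C. From Local to Global Error

Let $\Omega$ be thick. By the De Giorgi–Nash estimates, there is $\alpha\in(0,\frac12)$ with the following property. If $w\in H^1(B_r)$ is $a$-harmonic in $B_r\cap\Omega$ and vanishes outside $\Omega$, then for concentric balls with $r'\le r$,
$$\int_{B_{r'}}|\nabla w|^2\le C(r'/r)^{d-2+4\alpha}\int_{B_r}|\nabla w|^2.\tag{C.1}$$

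For lattice functions and $k=1,2$, define the Morrey norms
$$\|z\|_{(k)}=\sup_{x,\ 1\le r\le L}\Big(\frac Lr\Big)^\alpha\Big(r^{2-d}\sum_{j\in B_r(x)}|z_j|^k\Big)^{1/k}.$$
They are translation invariant, so $\mathsf S$ is bounded in both. Directly from the definition,
$$\|z^2\|_{(1)}\le\|z\|_{(2)}^2,\qquad\|z\|_{(2)}\le\|z\|_{(1)}\le CL\|z\|_{(2)},\qquad\|L^{-1}\|_{(2)}+\|L^{-2}\|_{(1)}\le C.\tag{C.2}$$
For a function $w$ on $\mathbb R^d$, let $o(w)_j$ be its oscillation on $j+[-3,3]^d$.

**Lemma 6.** *Let $w\in H_0^1(\Omega)$, extended by zero, solve*
$$Aw=\operatorname{div}F_0+\theta\sum_{j\in J}(\nabla^*\cdot F+z)_j\eta_j.$$
*Then $\|w\|+\|o(w)\|_{(2)}\le CQ$, where $Q=L\|F_0\|+\|F\|_{(2)}+\|z\|_{(1)}$.*

*Proof.* The sum may be extended over all $j$, since $\eta_j$ vanishes on $\Omega$ for $j\notin J$. The term containing $F$ becomes $\theta\sum_{j,i}F_i(j)(\eta_{j+e_i}-\eta_j)$. This is the divergence of a field bounded by local sums of $|F|$.

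The measure $\sum|z_j|\eta_j$ gives mass at most $CQt^{d-2}(t/L)^\alpha$ to any ball of radius $t\le4L$. Its Green potential for the Laplacian on $B_r$ is therefore at most
$$CQ\int_0^{4r}(t/L)^\alpha\,\frac{dt}t\le CQ(r/L)^\alpha .$$
It follows that the right-hand side of the equation has squared $H^{-1}(B_r)$ norm at most $CQ^2r^{d-2}(r/L)^{2\alpha}$ for $1\le r\le L$.

In particular, $\int|\nabla w|^2\le CQ^2L^{d-2}$. Harmonic replacement in $B_r\cap\Omega$ and (C.1) give
$$\int_{B_{r'}}|\nabla w|^2\le C\Big(\frac{r'}r\Big)^{d-2+4\alpha}\int_{B_r}|\nabla w|^2+CQ^2r^{d-2}\Big(\frac rL\Big)^{2\alpha}.$$
Campanato's iteration [21, Chapter III, Lemma 2.1] now yields
$$\int_{B_r}|\nabla w|^2\le CQ^2r^{d-2}(r/L)^{2\alpha},\qquad 1\le r\le L.$$

Local boundedness and Poincaré's inequality, using thickness near $\partial\Omega$, give
$$o(w)_j\le C\Big(\|\nabla w\|_{L^2(B_C(j))}+\max_{B_C(j)}(|F|+|z|)+\|F_0\|\Big).$$
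This bounds $\|o(w)\|_{(2)}$. The bound on $\|w\|$ follows by summing the differences of averages over dyadic balls, from radius $1$ to radius $L$. ∎

**Proposition 1.** *There is $\delta_0>0$ such that the following holds for $\varepsilon\le\delta\le\delta_0$. Suppose that either*

*(i) $\delta=\varepsilon L$; or*

*(ii) $\Omega\subset B_{N/20}(0)$, and $a$ is $N$-periodic with $Z\le\delta$.*

*Then $\|\hat u^{(n)}-u\|\le C(\delta+e^{-cn/L^2})$.*

*Proof.* We first show that, for a constant $C_1\ge1$,
$$\|\hat u_s-u\|\le C_1(\delta+|s|)\qquad\text{for }|s|\le1.\tag{C.3}$$

**Step 1: an equation for the error.** Cut off $g$ at distance $L$ from $\Omega$, keeping $\|\nabla g\|\le C/L$. Let $U$ equal $\hat u_s$ on $\bar\Omega$ and $g$ elsewhere. Write $o=o(U)$ and $O=\|o\|_{(2)}$. In $\Omega$, put
$$e=(I-P)\hat u_s=\sum_j\phi_jE_j(\hat u_s)+sL^{-2},\qquad h=(I-R)^{-1}e,\qquad z=\nu h .$$
The function $w=\hat u_s-u-h$ vanishes on $\partial\Omega$ and satisfies $(I-P)w=\Gamma z$. By (A.2) and the invertibility of $I-P$,
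$$w\in H^1_0(\Omega),\qquad Aw=\theta\sum_{j\in J}z_j\eta_j .$$
Lemma 1 and (A.3) bound both $|z_j|$ and the values of $|h|$ near $j$ by $C(\varepsilon(\mathsf So)_j+|s|L^{-2})$.

We claim that
$$\|w\|+\|o(w)\|_{(2)}\le C(\delta O+\varepsilon O^2+|s|).\tag{C.4}$$
In case (i), this follows at once from Lemma 6 and (C.2).

**Step 2: case (ii).** Regard $U$ as a function on the torus, and mark the torus operators with the subscript $\mathbb T$. Let $y=\nu U$ on all of $\mathbb T$, so that $|\nabla y|\le Co$. Put $f=(I-P_{\mathbb T}-E'_{\mathbb T})U$. The definitions of $p_0$ and $p$ give
$$\mathcal Ly=\nu(I-R_{\mathbb T})^{-1}(I-P_{\mathbb T})U,$$
$$qy=\nu(I-R_{\mathbb T})^{-1}E'_{\mathbb T}\big[U-(I-R_{\mathbb T}-E'_{\mathbb T})^{-1}f\big].$$
On the unit cell at $k$ we have $|f|\le Co_k$. At points of $\Omega\setminus\mathcal W$, the fixed-point equation and (A.3) improve this to $|f|\le\varepsilon o_k^2+|s|L^{-2}$.

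For $j\in J$ let $d_j=\operatorname{dist}(j,\mathbb Z^d\setminus J)$ and $\beta_j=e^{-cd_j}(\mathsf So)_j$. We compare the two formulas above with $z=\nu(I-R)^{-1}e$. At site $j$, the terms of order less than $cd_j-C$ in the Neumann series do not reach $\mathcal W$, so in these terms the domain and torus operators agree. The remaining terms decay exponentially in their order. We use $|e|\le o_k$ on the cell at $k$ for the first comparison, and (A.3) for the second. This gives, on $J$,
$$|\mathcal Ly-z|\le C\beta,\qquad|z-qy|\le C\big(\varepsilon\beta+\varepsilon\mathsf S(o^2)+|s|L^{-2}\big).\tag{C.5}$$

By the definition of $\mathcal B$,
$$z=-\mathcal By+(m-1)(\mathcal Ly-z)+m(z-qy)\qquad\text{on }J .$$
Any function $z'$ on $J$ with $|z'|\le C\delta\beta$ is a divergence on $J$. Indeed, take $F'=-\sum_jz'_j\pi_{j,k(j)}$, where $k(j)$ is a nearest site outside $J$. Then $\nabla^*\cdot F'=z'$ on $J$, and $|F'|\le C\delta\,\mathsf So$.

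Together with (B.4) and (C.5), this shows that $z=\nabla^*\cdot F+z''$ on $J$, where
$$|F|\le C\delta\,\mathsf So,\qquad|z''|\le C\big(\delta N^{-1}o+\varepsilon\mathsf S(o^2)+|s|L^{-2}\big).$$
Since $L\le N$, Lemma 6 and (C.2) prove (C.4).

**Step 3: closing the estimate.** Write $U=g+(u-g)+w+h$, extending the last three terms by zero. Lemma 6 with $F_0=a\nabla g$ controls $u-g$. Hence $O\le C(1+\delta O+\varepsilon O^2)$. For small $\delta_0$, this becomes
$$O\le C_2(1+\varepsilon O^2).$$

The same inequality holds when $(g,s)$ is replaced by $(tg,ts)$ with $0\le t\le1$. The corresponding $O$ is continuous in $t$ and vanishes at $t=0$. If $4C_2^2\varepsilon<1$, it cannot take the value $2C_2$. Thus $O\le2C_2$, and (C.3) follows from (C.4) and the bound on $h$.

**Step 4: the number of iterations.** Suppose that $\|\hat u^{(k)}-\hat u_0\|\le D$, where $16C_1\delta\le D\le1$. Put $s=D/(16C_1)$. By (C.3) and Lemma 3,
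$$\|\hat u_s-\hat u_0\|\le D/4,\qquad\|\hat u^{(k+n)}-\hat u_s\|\le9D/4\quad\text{for all }n.$$
Define
$$M_n=3D-nsL^{-2},\qquad f^{(n)}=\hat u_s-\hat u^{(k+n)}+M_n .$$
Then $f^{(0)}$ is $(D/8)$-positive, and $f^{(n)}\le21D/4$. The decrease in $M_n$ cancels the source, so consecutive functions $f^{(n)}$ are related as in Lemma 2. They remain $(D/8)$-positive as long as $M_n\ge D/8$.

For some $n\le48C_1L^2$ we have $M_n\in[D/8,D/4]$. At that step, $\hat u^{(k+n)}\le\hat u_0+D/2$. The same argument with $\hat u_{-s}$ gives the opposite bound. Starting from $D=1$, the error bound therefore halves every $CL^2$ steps until it is of order $\delta$. ∎

Case (i) completes the proof of Theorem 1(b). When $\varepsilon L>\delta_0$, the asserted bound already follows from $\|\hat u^{(n)}\|\le\frac12$.

## Appendix D. Self-Averaging

We now periodize the microstructure by indexing the variables $\omega_j$ by $\mathbb T$.

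**Proposition 2.** *Assume (S), (R) and Assumption 1. There are constants $C_0,N_0,\delta_1$ such that, if $N\ge N_0$ and $\delta:=C_0\varepsilon\log^3N\le\delta_1$, then $\mathbb P(Z>\delta)\le N^{-10}$.*

The proof is a bootstrap. Smallness of $Z$ gives an energy estimate. The energy estimate shows that the variables $\omega_j$ have little influence on $Z$, and this forces $Z$ to be smaller still. In this appendix, the constants $C$ do not depend on $C_0$.

### D.1 Regularity of the Invariant Measure

We use the following result [13], [14, Theorem 3.3]. Let $a$ be uniformly elliptic, symmetric, $\mathbb Z^d$-stationary and of finite range, and let $0<s<d$. There is a random radius $\mathcal X$ with $\mathbb E\exp((\mathcal X/C)^s)\le2$ such that every $a$-harmonic function $w$ in $B_r$ satisfies
$$\frac1{|B_{r'}|}\int_{B_{r'}}|\nabla w|^2\le\frac C{|B_r|}\int_{B_r}|\nabla w|^2\qquad\text{for }\mathcal X\le r'\le r.\tag{D.1}$$

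Let $\mathcal E$ be the event that this inequality holds on the torus for all lattice centres and all $\log N\le r'\le r\le N/4$. Periodization does not change the law of $a$ in such balls. Taking $s=3/2$ gives
$$\mathbb P(\mathcal E^c)\le2N^d\exp(-c\log^{3/2}N),$$
which decays faster than any power of $N$.

**Lemma 7.** *On $\mathcal E\cap\{Z\le\delta\}$,*
$$\mu:=\varepsilon+\|\nabla m\|\le C\varepsilon(\delta/\varepsilon)^{1/6}\log N.$$

*Proof.* Since $p_0$ is symmetric, $\mathcal Lm=q^Tm=\nabla^*\cdot H$, where $H=\sum m_jq(j,k)\pi_{jk}$ and $\|H\|\le C\varepsilon$.

Let $w=(I-R)^{-1}\Gamma m$. The operator $(I-R)^{-1}\Gamma$ preserves positivity and constants, so $\|w-1\|\le\delta$. By Lemma 4, $Aw$ is the divergence of a field bounded by $C\varepsilon$.

Let $D(r)$ be the root mean square of $\nabla w$ on a ball of radius $r$ about a lattice point. Caccioppoli's inequality at radius $r_*=\delta/\varepsilon$ gives $D(r_*)\le C\varepsilon$. Harmonic replacement and (D.1) give
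$$D(\tau r)\le C_3D(r)+C\tau^{-d/2}\varepsilon\qquad\text{for }\log N\le\tau r\le r\le r_*,$$
with $C_3\ge2$. Taking $\tau=C_3^{-6}$ and iterating, we obtain $D(\log N)\le C\varepsilon r_*^{1/6}$.

By local boundedness, the oscillation of $w$ on the ball of radius $\frac12\log N$ is at most $C\varepsilon r_*^{1/6}\log N$. Since $\|m-\nu w\|=\|\mathcal Lm\|\le C\varepsilon$, the lemma follows. ∎

### D.2 Sensitivity to One Cell

Call each of $\pm(m_k-1)$, $\pm\sigma_{li}(k)$ and $\pm N\bar{\mathcal J}_i$ an *observable*, so that $Z$ is the largest observable. For each $x\in\mathbb T$, let $\omega^x$ be a configuration that differs from $\omega$ only at $x$.

**Lemma 8.** *Suppose that $Z(\omega)\le\delta$, and that $\delta$ and $\mu\sqrt{\log N}$ are below a small constant. Then $Z(\omega^x)<\infty$ for all $x$, and every observable $X$ satisfies*
$$\sum_x|X(\omega^x)-X(\omega)|^2\le C\mu^2\log N .$$

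*Proof.* Let $V=\{v:\langle m,v\rangle=0\}$. Since $\frac12\le m\le\frac32$, the discrete Sobolev inequalities give, for $v\in V$,
$$\|v\|\le C\sqrt{\log N}\,\|\nabla v\|_2,\qquad\text{and}\qquad\|v\|_{2d/(d-2)}\le C\|\nabla v\|_2\ \text{ if }d\ge3.\tag{D.2}$$

**Step 1: the new invariant measure.** Fix $x$. Primes refer to $\omega^x$, and $\Delta p=p'-p$. For a lattice function $f$ put
$$\mathcal K_f=\sum_{j,k}f_j\,\Delta p(j,k)\,\pi_{jk},$$
so that $\langle f,\Delta p\,y\rangle=\langle\mathcal K_f,\nabla y\rangle$. Because $\Delta p_0$ is symmetric, $f_j$ may be replaced by $\frac12(f_j-f_k)$ in its contribution. Thus (B.2) gives
$$|\mathcal K_f|\le C(\|\nabla f\|+\varepsilon\|f\|)\,e^{-c|\cdot-x|}.\tag{D.3}$$

For $v\in V$,
$$\langle mv,(I-p')v\rangle=\langle v,\mathcal L'v\rangle+\langle v,\mathcal Bv\rangle-\big\langle v-v_x,(\operatorname{diag}(m)\Delta p-\Delta p_0)v\big\rangle-v_x\langle\mathcal K_m,\nabla v\rangle .$$
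The first term is at least $c\|\nabla v\|_2^2$. The second is bounded by $C\delta\|\nabla v\|_2^2$, by Lemma 5. So is the third, since its matrix has zero row sums and entries bounded by $C\delta e^{-c|j-x|-c|k-x|}$. The last is bounded by $C\mu\sqrt{\log N}\|\nabla v\|_2^2$.

The form is therefore coercive on $V$. Hence $\ker(I-p')$ consists of the constants, and there is $v^x\in V$ with
$$\langle mv^x,(I-p')y\rangle=\langle\mathcal K_m,\nabla y\rangle\quad\text{for all }y,\qquad\|\nabla v^x\|_2\le C\mu .$$
It follows that $m'=m(1+v^x)$ is the unique invariant vector of $p'$ with average one. By (D.2), $\|m'\|\le C$ and $\|\nabla m'\|\le C\mu$. In terms of the original matrix $p$,
$$\langle mv^x,(I-p)y\rangle=\langle\mathcal K_{m'},\nabla y\rangle,\qquad|\mathcal K_{m'}|\le C\mu e^{-c|\cdot-x|}.\tag{D.4}$$

**Step 2: duality.** Let $\Phi$ be a linear functional on $V$, independent of $x$, such that
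$$|\Phi(v)|\le C\sqrt{\log N}\,\|\nabla v\|_2.\tag{D.5}$$
By Lemma 5, there is $y\in V$ with $\Phi(v)=\langle mv,(I-p)y\rangle$ for all $v\in V$, and $\|\nabla y\|_2^2\le C\log N$. Then (D.4) and Young's inequality give
$$\sum_x|\Phi(v^x)|^2\le C\mu^2\|\mathsf S\nabla y\|_2^2\le C\mu^2\log N.$$
The choice $\Phi(v)=m_kv_k$ proves the lemma for $X=m_k-1$.

**Step 3: the current.** The other observables have the form $X=\langle\xi,\mathcal J\rangle$ with $\xi$ deterministic. Up to sign,
$$\xi=N^{1-d}e_i\qquad\text{or}\qquad\xi=e_i\nabla_l^*G_k-e_l\nabla_i^*G_k,$$
where $\nabla^*\cdot\nabla G_k=1_{\{k\}}-N^{-d}$. The standard bounds
$$|\nabla G_k|\le C(1+|\cdot-k|)^{1-d},\qquad|\nabla\nabla G_k|\le C(1+|\cdot-k|)^{-d}$$
give
$$\|\xi\|_1\le CN,\qquad\|\xi\|_2^2\le C\log N,\qquad\|\operatorname{curl}\xi\|_{2d/(d+2)}\le C,\tag{D.6}$$
where $(\operatorname{curl}\xi)_{li}=\nabla_l\xi_i-\nabla_i\xi_l$. When $d=2$, the last bound holds because the curl is either zero or exactly $\pm(1_{\{k\}}-N^{-2})$.

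By the definition of $\mathcal J$,
$$X(\omega^x)-X(\omega)=\langle\xi,\mathcal K_{m'}\rangle+\Phi(v^x),\qquad\Phi(v)=\sum_{j,k}m_jv_jp(j,k)\langle\xi,\pi_{jk}\rangle.$$
By (D.4), the squares of the first term sum over $x$ to at most $C\mu^2\|\xi\|_2^2$. By (B.1),
$$|\Phi(v)-\langle v\mathcal J,\xi\rangle|\le C\|\xi\|_2\|\nabla v\|_2.$$
Finally, (D.2), (D.6) and $Z\le1$ bound each term of (B.3) by $C\sqrt{\log N}\|\nabla v\|_2$. Thus $\Phi$ satisfies (D.5), and Step 2 completes the proof. ∎

### D.3 Concentration

The next lemma is the usual passage from the Efron–Stein inequality to exponential tails [22, Chapter 3], with allowance for an exceptional event. Here $\omega^x$ is obtained by resampling $\omega_x$ independently.

**Lemma 9.** *Let $Y$ be a random variable with values in $(-\infty,\infty]$, and let $\mathcal N$ be an event. Suppose that, for $\omega\notin\mathcal N$,*
$$\sum_{x:\ \omega^x\notin\mathcal N,\ Y(\omega^x)<t_1}\big(Y(\omega)-Y(\omega^x)\big)_+^2\le\lambda^2 .$$
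*If $\mathbb P(Y\le t_0)\ge\frac12$ and $t_0+2n\lambda\le t_1$, then*
$$\mathbb P(Y>t_0+2n\lambda)\le2^{-n}+8N^d\,\mathbb P(\mathcal N).$$

*Proof.* For $t_0\le t\le t_1-2\lambda$, let $\tilde Y$ be $Y$ truncated to $[t,t+2\lambda]$. The Efron–Stein inequality states that $\operatorname{Var}\tilde Y\le\sum_x\mathbb E(\tilde Y(\omega)-\tilde Y(\omega^x))_+^2$. A nonzero term requires $Y(\omega)>t$ and $Y(\omega^x)<t_1$. Hence
$$2\lambda^2\,\mathbb P(Y>t+2\lambda)\le\operatorname{Var}\tilde Y\le\lambda^2\,\mathbb P(Y>t)+8\lambda^2N^d\,\mathbb P(\mathcal N).$$
Iterating $n$ times proves the claim. ∎

*Proof of Proposition 2.* Put $n=\lceil(10+10d)\log_2N\rceil$ and $\lambda=\delta/(32n)$. On $\mathcal E\cap\{Z\le\delta\}$, Lemma 7 gives
$$\mu\sqrt{\log N}\le CC_0^{1/6}\varepsilon\log^2N,\qquad\text{whereas}\qquad\lambda\ge cC_0\varepsilon\log^2N.$$
Choose $C_0$ large, then $\delta_1$ small and $N_0$ large. By Lemma 8, every observable satisfies
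$$\sum_x|X(\omega^x)-X(\omega)|^2\le\lambda^2\qquad\text{on }\mathcal E\cap\{Z\le\delta\}.\tag{D.7}$$
We claim that
$$\mathbb P(Z\le\delta/4)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(Z>\delta/8)\le N^{-10}.\tag{D.8}$$

**Step 1: concentration of $Z$.** We apply Lemma 9 with $Y=Z$, $\mathcal N=\mathcal E^c$, $t_0=\delta/4$ and $t_1=\delta/2$.

To check its hypothesis, suppose that the restricted sum contains an index $x$. Applying (D.7) at $\omega^x$ shows that $Z(\omega)\le\delta/2+\lambda\le\delta$. We may then apply (D.7) at $\omega$ to an observable $X$ that attains $Z(\omega)$, and use $Z(\omega)-Z(\omega^x)\le X(\omega)-X(\omega^x)$.

The lemma gives $\mathbb P(Z>\delta)\le2N^{-10-10d}$.

**Step 2: cancellation.** The law of the periodic field is invariant under lattice translations and under $a\mapsto\check a$. By (R) and the evenness of $\psi$ and $\eta$, reflection replaces $p(j,k)$ by $p(-j,-k)$. It therefore acts by
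$$m_k\mapsto m_{-k},\qquad\mathcal J_i(k)\mapsto-\mathcal J_i(-k-e_i),\qquad\sigma_{li}(k)\mapsto\sigma_{li}(-k-e_l-e_i).$$
Thus $Z$ is invariant under both symmetries, while $\bar{\mathcal J}$ changes sign under reflection. Also, $m-1$ and $\sigma$ have spatial average zero. It follows that $Y=X1_{\{Z\le\delta\}}$ has expectation zero for every observable $X$.

Now take $\mathcal N=\mathcal E^c\cup\{Z>\delta\}$. By (D.7), Step 1 and the Efron–Stein inequality,
$$\operatorname{Var}Y\le\lambda^2+8\delta^2N^d\,\mathbb P(\mathcal N)\le2\lambda^2.$$
Hence $\mathbb P(Y\le2\lambda)\ge\frac12$. Lemma 9 with $t_0=2\lambda$ and $t_1=\infty$ gives $\mathbb P(Y>\delta/8)\le CN^{-10-9d}$. A union bound over the $CN^d$ observables proves (D.8).

**Step 3: continuation.** Replace $E$ by $tE$ for $0\le t\le1$, and write $Z_t$ for the resulting quantity. All the estimates above are uniform in $t$. Let
$$T=\{t:\mathbb P(Z_t\le\delta/8)\ge\tfrac34\}.$$
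At $t=0$, symmetry of $p_0$ gives $m=1$ and $\mathcal J=0$. Thus $0\in T$.

If $Z_t(\omega)<\infty$, then $1$ is an algebraically simple eigenvalue of $p$, so $t'\mapsto Z_{t'}(\omega)$ is continuous near $t$. For $t\in T$ and $t'$ near $t$, we therefore have $\mathbb P(Z_{t'}\le\delta/4)\ge\frac12$. By (D.8), $T$ is open in $[0,1]$.

If $t_k\in T$ and $t_k\to t$, then with probability at least $\frac34$ we have $Z_{t_k}\le\delta/8$ infinitely often. A limit of the corresponding invariant vectors is invariant at $t$ and obeys the same bounds. It is unique by Lemma 5, so $Z_t\le\delta/8$. Thus $T$ is closed.

Consequently $1\in T$, and (D.8) proves the proposition. ∎

*Proof of Theorem 2.* Replace $N$ by an integer that exceeds it by a large fixed factor. We may then assume that $N\ge N_0$ and that all the domains lie in $B_{N/20}(0)$. Periodize the variables $\omega_j$ from the box of side $N$ centred at the origin. This does not change $a$ on any of the domains.

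Let $\delta=C_0\varepsilon\log^3N$. If $\delta>\min(\delta_0,\delta_1)$, then (3) follows from $\|\hat u^{(n)}\|\le\frac12$. Otherwise, Proposition 2 gives $Z\le\delta$ with probability at least $1-N^{-10}$. This event does not depend on $\Omega$, $g$ or $\hat u^{(0)}$, and on it Proposition 1(ii) gives (3). ∎

## Appendix E. Lower Bounds

*Proof of Theorem 3.* The stated symmetries follow directly from (5). The iteration converges by Lemma 1 in case (i), and by Theorem 1(b) in the other cases.

**Step 1: a test function.** Centre the cube at the origin. In cases (i)–(iii), $a$ is a scalar function of $x_2$, so $u=x_1/(4L)$. Let $\zeta^{(j)}$ be the value of $\zeta$ for $\hat u$ on $\Omega_j$. The fixed-point equation, (A.2) and the invertibility of $I-P$ give
$$A(\hat u-u)=c_0\varepsilon\sum_j\zeta^{(j)}\eta_j .$$

Let $\chi_0\ge0$ be smooth, supported in $B_{1/(2\Lambda)}$, and equal to one near the origin. Put $H(t)=\int_0^ta^{-1}$ and
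$$\chi(x)=\chi_0\big(r^{-1}(x_1,H(x_2),x_3,\dots,x_d)\big),\qquad\chi_j=\int\eta_j\chi.$$
Then $\chi$ is supported in $\Omega$, and
$$|A\chi|\le Cr^{-2},\qquad|\chi_{j+e_1}-\chi_j|\le C/r,\qquad\sum_j\chi_j\ge cr^d.$$
With $D=\|\hat u-u\|$, testing the equation against $\chi$ gives
$$c_0\varepsilon\sum_j\zeta^{(j)}\chi_j\le CDr^{d-2}.\tag{E.1}$$
Since $r$ is comparable to $L$, this proves (i).

**Step 2: the drift.** In case (iii), $b=1$ on every subdomain. In cases (ii) and (iii), $\gamma_j$ is even in $x_1-j_1$. By (A.2),
$$\zeta^{(j)}=\hat u(j+\tfrac{e_1}2)-\hat u(j-\tfrac{e_1}2).$$
Write $\hat u=u+(\hat u-u)$ and sum by parts in the second term. This gives
$$\sum_j\zeta^{(j)}\chi_j\ge(c-CD)r^{d-1}.$$
By (E.1), either $D\ge c$ or $D\ge c\varepsilon r$. This proves (ii) and (iii).

**Step 3: a rare region.** Choose $r=\lfloor c(\log N)^{1/d}\rfloor$ so that $2^{(2r+3)^d}\le\sqrt N$. Since $d\ge2$, for large $N$ the box $[-N,N]^d$ contains $N$ disjoint cubic blocks of $(2r+3)^d$ cells. Each block independently has all signs positive with probability at least $N^{-1/2}$. With probability at least $1-e^{-\sqrt N}$, at least one block does. Applying (iii) to the cube inside that block proves (iv). ∎
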